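\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cond}{cond}
\newcommand{\thin}{\theta_{\mathrm{in}}}
\newcommand{\thout}{\theta_{\mathrm{out}}}

\begin{document}

\title{Ridge partial correlation screening: a counterexample and a short proof of a corrected consistency theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ridge partial correlation screening is a method for discarding predictors in ultrahigh-dimensional linear regression. The main theorem of Wang, Nguyen, Dutta and Roy (2025) asserts that it is consistent without any condition on the marginal correlations. That theorem is false, so it has no proof at its stated strength: we give a Gaussian model that meets all of its assumptions and violates both of its conclusions. We then prove a corrected theorem. Under the original assumptions, the screening scores are uniformly close to explicit population scores. A gap in the population scores yields both original conclusions, with the original probability bound, and a gap of the opposite sign rules out separation. The proof is short and self-contained. It rests on one matrix identity and standard tail bounds.
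\end{abstract}

\section{Introduction}
\label{sec:int}

When a regression has far more predictors than observations, it is customary to discard most of them by a cheap ranking before a model is selected. The sure independence screening (SIS) of \citet{fan:lv:2008} ranks by marginal correlation, and its guarantee requires each important variable to be marginally correlated with the response. The high-dimensional ordinary least squares projection (HOLP) of \citet{wang:leng:2016} ranks by minimum-norm or ridge coefficients and was designed to remove this requirement. Its analysis uses distributions on the Stiefel manifold; see also \citet{wang:leng:duns:2015}. More recently, \citet{wang:nguy:2025} proposed ranking by ridge partial correlations (RPC). Their Theorem~1 states that RPC separates the important variables from the others. They derive it by comparing the RPC scores with the ridge coefficients and then invoking Theorem~3 of \citet{wang:leng:2016}.

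Another line of work describes the ridge coefficients differently. With $n$ observations on $p\gg n$ weakly dependent standardized predictors, the Gram matrix $XX^\top$ is close to $pI$ \citep{hall:marr:neem:2005}. More precisely, the minimum-norm estimator behaves like a population ridge estimator with an implicit penalty. \citet{dere:2020} prove this for its expectation, and \citet{han:xu:2023} for its distribution. The anisotropic local laws of \citet{know:yin:2017} are general results of the same kind.

In this paper, we use the second description to determine when RPC screening works. First, we show that Theorem~1 of \citet{wang:nguy:2025} is false as stated. The error comes from the imported result, for our example also contradicts Theorems~2 and~3 of \citet{wang:leng:2016}. A two-page note on the latter paper was published by \citet{wang:leng:boot:2021}. We have not been able to consult it, and we claim no priority for the observation about HOLP.

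Second, we identify the quantities that the RPC scores estimate, throughout the range of the original assumptions. This includes spherical non-Gaussian designs, $q$-exponential errors, vanishing signals and growing condition numbers. A corrected consistency theorem and a converse follow in a few lines. The proof removes a single direction from a Gaussian matrix and reads the answer off an exact identity. It needs no result about HOLP, no distribution theory on the Stiefel manifold, no matrix series and no local law.

Section~\ref{sec:scree} recalls the method and states the results, and Section~\ref{sec:disc} discusses them. All proofs are in the supplement that follows the references.

\section{Ridge partial correlation screening method}
\label{sec:scree}

\subsection{Linear regression model}

The data are $n$ independent copies of $(x,y)$, where $y=\beta_0+x^\top\beta+\epsilon$ and $x\in\mathbb R^p$. In matrix form,
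\[
Y=\beta_01_n+X\beta+\varepsilon .
\]
The vector $x$ has mean zero and a positive definite covariance matrix $\Sigma$ with unit diagonal. The error has mean zero and variance $\sigma^2$, and is independent of $x$. (Independence is explicit in \citet{wang:leng:2016}, whose conditions \citet{wang:nguy:2025} adopt.) We write $X_i$ for the $i$th column of $X$ and $t=\{i:\beta_i\ne0\}$ for the true model. Also, $z=\Sigma^{-1/2}x$, $Z=X\Sigma^{-1/2}$, $\Pi=I-1_n1_n^\top/n$ and $\tilde Y=\Pi Y$.

\subsection{The screening method and its scores}

\begin{definition}[\citealp{wang:nguy:2025}]
\label{def:rpc}
Let $\lambda>0$ and $\tilde Y\ne0$, and let $(v_{ij})_{0\le i,j\le p}$ be the inverse of
\[
\begin{pmatrix}\tilde Y^\top\tilde Y&\tilde Y^\top X\\ X^\top\tilde Y&X^\top X+\lambda I\end{pmatrix}.
\]
The sample ridge partial correlation of $y$ and $x_i$ is $R_{i,\lambda}=-v_{0i}/\sqrt{v_{00}v_{ii}}$. The screened model $\gamma^K$ consists of the $K$ indices with the largest $|R_{i,\lambda}|$.
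\end{definition}

Let $S_\lambda=1/v_{00}$ be the ridge residual sum of squares, and put
\[
W=XX^\top+\lambda I,\qquad T_i=\frac{X_i^\top W^{-1}\tilde Y}{(1-X_i^\top W^{-1}X_i)^{1/2}} .
\]
Block inversion (Lemma~\ref{lem:algebra}) gives
\begin{equation}
\label{eq:RT}
R_{i,\lambda}^2=\frac{\lambda T_i^2}{S_\lambda+\lambda T_i^2}.
\end{equation}
Hence RPC ranks the variables by the scores $|T_i|$.

\subsection{Screening consistency}
\label{sec:consistency}

We write $a_n\prec b_n$, or $b_n\succ a_n$, if $a_n=o(b_n)$, and $a_n\sim b_n$ if $a_n/b_n$ has a finite positive limit. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the condition number by $\cond(\cdot)$.

\begin{definition}[$q$-exponential tail]
A centered distribution has $q$-exponential tail if $P(|\ell^\top\eta|>\zeta)\le\exp\{1-q(\zeta)\}$ for every $\zeta>0$, every vector $\eta$ of independent draws from it and every fixed unit vector $\ell$ of the same length.
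\end{definition}

These are the assumptions of \citet{wang:nguy:2025}. The constants $\kappa,\nu,\tau\ge0$, $c_1>1$ and $C_1,c_2,c_3,c_4>0$ do not depend on $n$, and
\[
\zeta_n=\sqrt{C_1}\,n^{1/2-2\tau-\kappa}/\sqrt{\log n}.
\]
\begin{itemize}
\item[A1] The linear model holds, and $\epsilon/\sigma$ has $q$-exponential tail.
\item[A2] The law of $z$ is spherically symmetric. With probability at least $1-e^{-C_1n}$, all eigenvalues of $ZZ^\top/p$ lie in $[1/c_1,c_1]$.
\item[A3] $\var(y)=O(1)$, $\min_{i\in t}|\beta_i|\ge c_2n^{-\kappa}$, $|t|\le c_3n^\nu$ and $\cond(\Sigma)\le c_4n^\tau$.
\item[A4] $p\succ n^{1+\tau}$, $\log p\prec\min\{n^{1-2\kappa-5\tau}/(2\log n),\,q(\zeta_n)\}$ and $\lambda\prec n^{1-5\tau/2-\kappa}$.
\end{itemize}
Their Theorem~1 asserts that, under A1--A4, there are $\rho_n$, $\iota\in(\nu,1]$ and $K_n\sim n^\iota$ for which
\begin{align}
P\Big(\min_{i\in t}R_{i,\lambda}^2>\frac{\rho_n^2}{S_\lambda+\rho_n^2}>\max_{i\notin t}R_{i,\lambda}^2\Big)&=1-O(\pi_n^*),\label{eq:claim1}\\
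P(t\subset\gamma^{K_n})&=1-O(\pi_n^*),\label{eq:claim2}
\end{align}
where
\[
\pi_n^*=\exp\Big\{-C_1\frac{n^{1-5\tau-2\kappa-\nu}}{2\log n}\Big\}+\exp\{1-q(\zeta_n)/2\}.
\]
Both assertions fail on the usual obstacle to marginal screening \citep{fan:lv:2008}, an important variable that is independent of the response.

\begin{theorem}
\label{thm:counter}
Let $p=n^4$, let $w,x_2,\dots,x_p,\epsilon$ be independent standard normal variables, and set
\[
x_1=(w+x_2)/\sqrt2,\qquad y=\sqrt2\,x_1-x_2+\epsilon ,
\]
so that $t=\{1,2\}$. For $0<\lambda\prec n$, assumptions {\normalfont A1--A4} hold with $\kappa=\nu=\tau=0$ and $q(\zeta)=\zeta^2/2$, and $\pi_n^*\to0$. However, for every sequence of penalties $\lambda>0$ and every $K_n\prec p$,
\[
P(2\in\gamma^{K_n})\to0 .
\]
In particular, the probabilities in \eqref{eq:claim1} and \eqref{eq:claim2} tend to zero for every choice of $\rho_n$ and $\iota\le 1$.
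\end{theorem}
\begin{proof}
See Section~\ref{app:counter}, which also shows that centering and scaling the columns of $X$ does not change the conclusion.
\end{proof}

We now describe what the scores do estimate. Let $m>0$ be the solution of $\tr\{m\Sigma(I+m\Sigma)^{-1}\}=n$. Under A3 and A4, $mp/n\to1$ (Section~\ref{app:notation}). Define
\[
\Omega=(I+m\Sigma)^{-1},\qquad \theta_i=\frac{(\Omega\Sigma\beta)_i}{\sqrt{\Omega_{ii}}}.
\]
The matrix $\Omega$ is the one that appears in \citet{dere:2020}. The numbers $|\theta_i|$ are ordered like the absolute partial correlations computed from the covariance matrix of $(y,x)$ after $m^{-1}I$ is added to $\Sigma$. Finally, let
\[
\pi_n=\exp(-\zeta_n^2/2)+\exp\{1-q(\zeta_n)/2\}.
\]
Then $\pi_n\le\pi_n^*$, and $\pi_n\to0$ under A4.

\begin{theorem}
\label{thm:approx}
Under {\normalfont A1--A4} there is a constant $C$ such that, with probability $1-O(\pi_n)$,
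\begin{equation}
\label{eq:approx}
\max_{1\le i\le p}\Big|\frac{T_i}{m}-\theta_i\Big|\le C\delta_n,\qquad\text{where}\quad \delta_n=\frac{\zeta_n}{\sqrt n}+\frac\lambda p\prec n^{-\kappa-2\tau}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:marginal}
\max_{1\le i\le p}|\theta_i-\cov(x_i,y)|=O(n^{1+\tau}/p)=o(1).
\end{equation}
\end{theorem}

The signal condition must therefore be placed on $\theta$ instead of $\beta$. Put $\thin=\min_{i\in t}|\theta_i|$ and $\thout=\max_{i\notin t}|\theta_i|$.

\begin{theorem}
\label{thm:consistency}
Assume {\normalfont A1--A4} and fix $c>0$.
\begin{itemize}
\item[(a)] If $\thin-\thout\ge cn^{-\kappa-2\tau}$, then \eqref{eq:claim1} holds with $\rho_n=m\sqrt\lambda\,(\thin+\thout)/2$, and \eqref{eq:claim2} holds for every $K_n\ge|t|$. In both, $\pi_n^*$ may be replaced by $\pi_n$.
\item[(b)] If $\thin-\thout\le-cn^{-\kappa-2\tau}$, then the probability in \eqref{eq:claim1} is $O(\pi_n)$ for every $\rho_n$.
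\item[(c)] If $\thin\ge cn^{-\kappa-2\tau}$, then $P(t\subset\gamma^{K_n})=1-O(\pi_n)$ for every $K_n\succ n^{2\kappa+5\tau}$, and in particular for $K_n=n$.
\end{itemize}
\end{theorem}
\begin{proof}
Theorems~\ref{thm:approx} and~\ref{thm:consistency} are proved in Section~\ref{app:consistency}.
\end{proof}

Part (a) covers $K_n\sim n^\iota$ for every $\iota\in(\nu,1]$. Parts (a) and (b) together decide whether separation occurs, except when $|\thin-\thout|$ is of smaller order than $n^{-\kappa-2\tau}$.

Suppose that each important predictor is uncorrelated with all the other predictors, as happens when $\Sigma=I$. Then $\theta=\beta/\sqrt{1+m}$, so A3 implies the condition in (a), and the original statement is recovered with no assumption on $\theta$.

In general, by \eqref{eq:marginal}, $\theta_i$ may be replaced by $\cov(x_i,y)$ in the three conditions whenever $p\succ n^{1+\kappa+3\tau}$. This holds if $\kappa=\tau=0$. It also holds if $p\ge n^2$, because A4 forces $2\kappa+5\tau<1$. For example, let $y=x_1+x_2+\epsilon$ in a Gaussian model whose only correlations between predictors are $\Sigma_{13}=\Sigma_{23}=0.6$. The first three marginal covariances are $1$, $1$ and $1.2$. By (b) with $\kappa=\tau=0$, assertion \eqref{eq:claim1} then fails for every $p$ and $\lambda$ that A4 permits.

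\section{Discussion}
\label{sec:disc}

Assumptions A3 and A4 imply $\|\Sigma\|\prec p/n$. The implicit penalty $1/m$, which is about $p/n$, thus dominates every eigenvalue of $\Sigma$, however small $\lambda$ is. This is why the partial correlations reduce to marginal covariances to first order. It also locates the error in the earlier theory. That theory takes the off-diagonal entries of $X^\top(XX^\top)^{-1}X$ to be of order $\sqrt n/p$; see Lemma~3 in the arXiv version of \citet{wang:leng:duns:2015}. In the model of Theorem~\ref{thm:counter}, the $(1,2)$ entry is $\{1/\sqrt2+o_P(1)\}n/p$, which is the order of the diagonal entries.

Our results do not conflict with the simulations of \citet{wang:nguy:2025}. In their Table~1, RPC and SIS have similar true positive rates for independent and autoregressive predictors. RPC is far better in the extreme correlation design, where $\|\Sigma\|$ is of order $p$. Such designs lie outside A3 and A4, and explaining the advantage of RPC there calls for a theory that allows eigenvalues larger than $p/n$.

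\newpage
\begin{center}
\textbf{\large Supplement}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S\arabic{section}}
\renewcommand{\theHequation}{S\arabic{equation}}

\section{Some notations}
\label{app:notation}

Throughout, $n$ is large. The constants in $O(\cdot)$ are deterministic and uniform over the indices and unit vectors involved.
\begin{itemize}
\item We write $\zeta=\zeta_n$ and $r=\zeta\sqrt n/p$. By A4, $\log p\prec\zeta^2\prec n$. An event is called \emph{likely} if its complement has probability $O(e^{-\zeta^2})$. The event in A2 is likely.
\item $s_1,\dots,s_p$ are the eigenvalues of $\Sigma$. Their average is one, so $\|\Sigma\|\le\cond(\Sigma)\le c_4n^\tau\prec p/n$.
\item $f(u)=\sum_jus_j/(1+us_j)$ for $u\ge0$. This function increases from $0$ to $p$, and $m$ is the unique solution of $f(m)=n$. From $up/(1+u\|\Sigma\|)\le f(u)\le up$ we get $n/p\le m\le n/(p-n\|\Sigma\|)$. Hence
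\begin{equation}
\label{eq:m}
mp/n\to1,\qquad \|\Omega-I\|\le m\|\Sigma\|=O(n^{1+\tau}/p)=o(1).
\end{equation}
\item $N$ is an $n\times p$ matrix of independent standard normal variables, $V=N\Sigma N^\top$ and $M=N^\top V^{-1}N$.
\end{itemize}

We use two standard tail bounds. For a standard normal vector $g$, a fixed vector $u$, a fixed positive semidefinite matrix $A$ with Frobenius norm $\|A\|_F$, and $s>0$,
\begin{align}
P\big(|u^\top g|>\sqrt{2s}\,\|u\|\big)&\le2e^{-s},\label{eq:lin}\\
P\big(|g^\top Ag-\tr A|>2\|A\|_F\sqrt s+2\|A\|s\big)&\le2e^{-s}.\label{eq:quad}
\end{align}
The first also holds for a vector $g$ of independent uniform signs \citep{hoef:1963}. The second is Lemma~1 of \citet{laur:mass:2000}. With $A=I_n$ and $s=n$, it shows that the event
\begin{equation}
\label{eq:norm}
\|Nu\|\le3\sqrt n\,\|u\|
\end{equation}
has probability at least $1-2e^{-n}$ for each fixed $u$, and so is likely.

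\section{Some useful lemmas}
\label{sec:lemmas}

The first lemma is the algebraic reduction of \citet{wang:nguy:2025}, and the second is a standard net argument. We prove both.

\begin{lemma}
\label{lem:algebra}
The denominator of $T_i$ is positive, and \eqref{eq:RT} holds.
\end{lemma}
\begin{proof}
Let $B=(X^\top X+\lambda I)^{-1}$ and $\hat\beta=BX^\top\tilde Y$. Block inversion gives $v_{0i}=-\hat\beta_i/S_\lambda$ and $v_{ii}=B_{ii}+\hat\beta_i^2/S_\lambda$, so $R_{i,\lambda}^2=\hat\beta_i^2/(S_\lambda B_{ii}+\hat\beta_i^2)$. Since $BX^\top=X^\top W^{-1}$, we have $\hat\beta_i=X_i^\top W^{-1}\tilde Y$ and $0<\lambda B_{ii}=1-X_i^\top W^{-1}X_i$. Thus $\hat\beta_i^2/B_{ii}=\lambda T_i^2$.
\end{proof}

\begin{lemma}
\label{lem:gram}
For a fixed positive semidefinite $p\times p$ matrix $A$, with probability at least $1-e^{-n}$,
\[
\|NAN^\top-(\tr A)I\|\le8\sqrt{n\|A\|\tr A}+16n\|A\|.
\]
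\end{lemma}
\begin{proof}
There is a set of at most $9^n$ unit vectors $u\in\mathbb R^n$ such that $\|H\|\le2\max_u|u^\top Hu|$ for every symmetric $H$ \citep[Lemmas 5.2 and 5.4]{vers:2012}. Apply \eqref{eq:quad} to each $g=N^\top u$ with $s=4n$, and use $\|A\|_F^2\le\|A\|\tr A$ and $2\cdot9^ne^{-4n}\le e^{-n}$.
\end{proof}

The next lemma is the main step. Its proof adapts the leave-one-out method for resolvents \citep{silv:bai:1995}. We leave out an arbitrary direction of the Gaussian matrix, as is done in the study of debiased estimators \citep{bell:zhan:2023}.

\begin{lemma}
\label{lem:key}
Assume {\normalfont A3} and {\normalfont A4}. For fixed $a,b\in\mathbb R^p$, with probability $1-O(pe^{-\zeta^2})$,
\[
a^\top Mb=m\,a^\top\Omega b+O(r\|a\|\|b\|).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: removing one direction.} Let $a,b$ be unit vectors, and put
\[
g=Na,\qquad Q=I-aa^\top,\qquad N_0=NQ,\qquad V_0=N_0\Sigma N_0^\top .
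\]
Then $N=ga^\top+N_0$, the vector $g$ is standard normal and independent of $N_0$, and $V$ and $V_0$ are almost surely invertible. Also,
\begin{equation}
\label{eq:rank2}
V=V_0+g\,a^\top\Sigma N^\top+N_0\Sigma a\,g^\top .
\end{equation}
Multiply this by $g^\top V_0^{-1}$ on the left and by $V^{-1}Nb$ on the right. Since $g^\top V^{-1}Nb=a^\top Mb$ and $Nb=g\,a^\top b+N_0b$, we obtain the identity
\begin{equation}
\label{eq:identity}
a^\top Mb=(g^\top V_0^{-1}g)\,a^\top(I-\Sigma M)b+g^\top V_0^{-1}N_0b-(g^\top V_0^{-1}N_0\Sigma a)\,a^\top Mb .
\end{equation}

The matrices $\Sigma$ and $Q\Sigma Q$ have trace $p-o(p)$ and norm $o(p/n)$. By Lemma~\ref{lem:gram}, it is likely that $\|V^{-1}\|\le2/p$ and $\|V_0^{-1}\|\le2/p$. It is also likely that \eqref{eq:norm} holds for the five vectors $a$, $b$, $\Sigma a$, $Qb$ and $Q\Sigma a$. On these events,
\[
|a^\top Mb|\le18n/p,\qquad |a^\top(I-\Sigma M)b|\le1+18n\|\Sigma\|/p\le2 .
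\]
Now apply \eqref{eq:lin} and \eqref{eq:quad} conditionally on $N_0$, with $s=\zeta^2$. Together with the same events, they make it likely that
\[
g^\top V_0^{-1}N_0b=O(r),\qquad g^\top V_0^{-1}N_0\Sigma a=O(r\|\Sigma\|),\qquad g^\top V_0^{-1}g=\tr V_0^{-1}+O(r).
\]
Let $\hat m=\tr V^{-1}$. By \eqref{eq:rank2}, $V^{-1}-V_0^{-1}$ has rank at most two, so $\tr V_0^{-1}=\hat m+O(1/p)=\hat m+O(r)$. Insert these estimates in \eqref{eq:identity} and use $n\|\Sigma\|/p\le1$. It is then likely that
\begin{equation}
\label{eq:self}
a^\top Mb=\hat m\,a^\top(I-\Sigma M)b+O(r),\qquad |a^\top(I-\Sigma M)b|\le2,\qquad 0<\hat m\le2n/p .
\end{equation}

\emph{Step 2: identifying $\hat m$.} Let $u_1,\dots,u_p$ be orthonormal eigenvectors of $\Sigma$. With probability $1-O(pe^{-\zeta^2})$, \eqref{eq:self} holds for all the pairs $a=b=u_j$, and gives $u_j^\top Mu_j=\hat m/(1+\hat ms_j)+O(r)$. Multiply by $s_j$ and sum. As $\tr(\Sigma M)=\tr(V^{-1}V)=n$,
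\[
f(m)=n=f(\hat m)+O(rp).
\]
Both $m$ and $\hat m$ lie in $[0,1/\|\Sigma\|]$, where $f'(u)=\sum_js_j/(1+us_j)^2\ge p/4$. Hence $\hat m=m+O(r)$.

We may therefore replace $\hat m$ by $m$ in \eqref{eq:self}. By homogeneity, for any fixed $a$ and $b$,
\[
a^\top(I+m\Sigma)Mb=m\,a^\top b+O(r\|a\|\|b\|)
\]
with probability $1-O(pe^{-\zeta^2})$. Apply this with $\Omega a$ in place of $a$, and note that $\|\Omega a\|\le\|a\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}
\label{app:counter}

The idea is that $W$ is nearly a multiple of the identity. The scores are then nearly proportional to marginal sample covariances, and these treat $x_2$ like a noise variable. The argument does not use Lemma~\ref{lem:key}.

\begin{proof}
The eigenvalues of $\Sigma$ are $1$ and $1\pm1/\sqrt2$, and $y=w+\epsilon$ has variance $2$. So A1, A3 and A4 hold as stated. Lemma~\ref{lem:gram} with $A=I$ gives A2 with $c_1=2$ and $C_1=1$ for large $n$. With these constants, $\pi_n^*\to0$.

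Lemma~\ref{lem:gram} with $A=\Sigma$ gives $\|XX^\top-pI\|=O_P(\sqrt{np})$. Since $p=n^4$, for any $\lambda\ge0$ we have
\begin{equation}
\label{eq:flat}
\|(p+\lambda)W^{-1}-I\|=O_P(1/n).
\end{equation}
By \eqref{eq:norm} and a union bound, $\max_i\|X_i\|=O_P(\sqrt n)$, and so $\max_iX_i^\top W^{-1}X_i=O_P(n/p)$. With $U_i=X_i^\top\tilde Y/\|\tilde Y\|$, it follows that
\[
\max_i\big|(p+\lambda)T_i/\|\tilde Y\|-U_i\big|=O_P(n^{-1/2}).
\]
The vectors $X_2,\dots,X_p,Y$ are independent, so $U_2,\dots,U_p$ are independent standard normal variables. Fix $L>0$. The proportion of indices $j\ge3$ with $|U_j|>L+1$ converges in probability to a positive constant. Thus, with probability tending to one, there are more than $K_n$ such indices and the last display is below $1/2$. If also $|U_2|\le L$, all these indices are ranked above index $2$. Therefore
\[
\limsup_{n\to\infty}P(2\in\gamma^{K_n})\le P(|w|>L).
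\]
Letting $L\to\infty$ proves the claim. Finally, the event in \eqref{eq:claim1} implies $2\in\gamma^2$, and the event in \eqref{eq:claim2} implies $2\in\gamma^{K_n}$ with $K_n=O(n)$.
\end{proof}

The same proof applies to HOLP and its ridge version: omit the denominator of $T_i$ and use $Y$ for $\tilde Y$. Also, \eqref{eq:flat} gives $X_1^\top(XX^\top)^{-1}X_2=\{X_1^\top X_2+O_P(1)\}/p$, which yields the value quoted in Section~\ref{sec:disc}.

Suppose instead that the columns are centered and scaled to squared length $n-1$ before screening. Then $X_2,\dots,X_p$ are uniform on a sphere in the subspace $1_n^\perp$, and are independent of each other and of $Y$. They satisfy $E(X_jX_j^\top)=\Pi$, so
\[
E\Big\|\sum_{j\ge2}(X_jX_j^\top-\Pi)\Big\|_F^2\le pn^2=(p/n)^2 .
\]
Hence \eqref{eq:flat} holds on $1_n^\perp$, which is invariant under $W$ and contains $\tilde Y$ and every column. The variables $U_2,\dots,U_p$ are again independent, with a common law that tends to the standard normal. The rest of the proof is unchanged.

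\section{Proofs of Theorems~\ref{thm:approx} and~\ref{thm:consistency}}
\label{app:consistency}

A spherical design is a Gaussian design with rescaled rows. The row scales cancel from $X^\top W^{-1}X$, apart from a small term involving $\lambda$. Lemma~\ref{lem:key} therefore gives both the signal in the numerator of $T_i$ and the denominator. The centering and the noise need one tail bound each.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The relation $\delta_n\prec n^{-\kappa-2\tau}$ follows from the definition of $\zeta$ and from $\lambda/p\prec n^{-\kappa-7\tau/2}$.

A spherically symmetric vector has the law of its length times an independent uniform direction. We may thus assume that $Z=DN$, where $D$ is diagonal, $D_{kk}$ is the ratio of the lengths of the $k$th rows of $Z$ and $N$, and $\varepsilon$ is independent of $(D,N)$. The matrices $D$ and $N$ need not be independent. Let $e_1,\dots,e_p$ be the standard basis, and put
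\[
a_0=\Sigma^{1/2}\beta,\qquad X_0=X\beta,\qquad a_i=\Sigma^{1/2}e_i\quad(1\le i\le p).
\]
Then $X_j=DNa_j$ for $0\le j\le p$. Moreover, $\|a_i\|=1$ for $i\ge1$, and $\|a_0\|^2+\sigma^2=\var(y)=O(1)$.

Consider the following events.
\begin{itemize}
\item[(i)] $\|D\|\le\sqrt{2c_1}$, $\|D^{-1}\|\le\sqrt{2c_1}$ and $\|V^{-1}\|\le2/p$. This is likely by A2 and Lemma~\ref{lem:gram} with $A=I$ and $A=\Sigma$, because $D_{kk}^2=(ZZ^\top)_{kk}/(NN^\top)_{kk}$.
\item[(ii)] The bound \eqref{eq:norm} holds for $a_0,\dots,a_p$, and the conclusion of Lemma~\ref{lem:key} holds for all pairs $(a_i,a_0)$ and $(a_i,a_i)$. This fails with probability $O(p^2e^{-\zeta^2})$.
\item[(iii)] $|1_n^\top X_0|\le\sqrt2\,\zeta\|X_0\|$. The entries of $X_0$ are independent and symmetric, so this is likely by \eqref{eq:lin} applied to their signs, given their absolute values.
\item[(iv)] $|X_i^\top W^{-1}\Pi\varepsilon|\le\sigma\zeta\|W^{-1}X_i\|$ for all $i\ge1$. By A1, applied conditionally on $X$, this fails with probability at most $pe^{1-q(\zeta)}$.
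\end{itemize}
Since $\log p\prec\min\{\zeta^2,q(\zeta)\}$, all four hold with probability $1-O(\pi_n)$. We work on their intersection.

We have $W=D(V+\lambda D^{-2})D$. Hence $\|W^{-1}\|=O(1/p)$, $\|X_j\|=O(\sqrt n)$ and
\[
\|(V+\lambda D^{-2})^{-1}-V^{-1}\|\le\lambda\|D^{-2}\|\|V^{-1}\|^2=O(\lambda/p^2).
\]
Both $r$ and $n\lambda/p^2$ are $O(m\delta_n)$. So, for $i\ge1$ and $j\in\{0,i\}$,
\begin{equation}
\label{eq:bilinear}
X_i^\top W^{-1}X_j=(Na_i)^\top(V+\lambda D^{-2})^{-1}Na_j=m\,a_i^\top\Omega a_j+O(m\delta_n).
\end{equation}
Next, $\tilde Y=X_0-n^{-1}(1_n^\top X_0)1_n+\Pi\varepsilon$. The middle term has norm $O(\zeta)$ by (iii), and $\|W^{-1}X_i\|=O(\sqrt n/p)$. With (iv), this shows that the last two terms contribute $O(r)$ to $X_i^\top W^{-1}\tilde Y$. From \eqref{eq:bilinear} and $I-m\Omega\Sigma=\Omega$ we now get
\[
X_i^\top W^{-1}\tilde Y=m\{(\Omega\Sigma\beta)_i+O(\delta_n)\},\qquad 1-X_i^\top W^{-1}X_i=\Omega_{ii}+O(m\delta_n).
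\]
Here $|(\Omega\Sigma\beta)_i|=|a_i^\top\Omega a_0|=O(1)$, and $\Omega_{ii}\ge1/2$ by \eqref{eq:m}. Dividing the first expression by $m$ times the square root of the second gives \eqref{eq:approx}.

Finally, $\theta_i=a_i^\top\Omega a_0/\sqrt{\Omega_{ii}}$ and $\cov(x_i,y)=a_i^\top a_0$, so \eqref{eq:marginal} follows from \eqref{eq:m}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
We work on the event \eqref{eq:approx}, with $n$ so large that $C\delta_n\le cn^{-\kappa-2\tau}/4$.

In case (a),
\[
\min_{i\in t}|T_i|>m(\thin+\thout)/2>\max_{i\notin t}|T_i| .
\]
By \eqref{eq:RT}, this is the event in \eqref{eq:claim1}, and it implies $t\subset\gamma^K$ for all $K\ge|t|$.

In case (b), $\min_{i\in t}|T_i|<\max_{i\notin t}|T_i|$, so the event in \eqref{eq:claim1} does not occur for any $\rho_n$.

For (c) we count large scores, as in \citet{fan:song:2010}. Every $j$ with $|T_j|\ge\min_{i\in t}|T_i|$ has $|\theta_j|\ge\thin/2$. Since $\|\theta\|^2\le2\|\Sigma\beta\|^2\le2\|\Sigma\|\var(y)=O(n^\tau)$, the number of such $j$ is at most $4\|\theta\|^2/\thin^2=O(n^{2\kappa+5\tau})$. This is eventually less than $K_n$, and then $t\subset\gamma^{K_n}$. The choice $K_n=n$ is allowed because A4 forces $2\kappa+5\tau<1$.
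\end{proof}

\end{document}
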